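# AN OPTIMAL LAW OF THE ITERATED LOGARITHM FOR SELF-TUNING CONTROL OF FINITE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Adaptive control is considered for a finite Markov chain with a fixed irreducible transition graph, a compact metric control space and a regularly identifiable $C^2$ parametrization. At almost every parameter which has a unique optimal stationary strategy and satisfies a flatness condition (automatic for affine families), the least attainable almost sure upper limit of the centred cost divided by $\sqrt{2n\log\log n}$ is shown to be $\sqrt{\sigma^2+c^2}$. Here $\sigma^2$ is the asymptotic variance under optimal control and $c^2$ is the value of an experiment design problem. The bound is attained by a recursive scheme, retuned and restarted at rare times, which drives a relative value iteration with the midpoint of a slow and a fast stochastic approximation.

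**1. Introduction.** In the self-tuning control of Mandl [17], an unknown parameter is estimated along the trajectory and the control is chosen as though the estimate were exact. Mandl assumed that every control identifies the parameter. Without this the scheme can lock on to a wrong model [3], and deliberate experimentation or a bias is needed [13]. Borkar [2] gave a recursive scheme with experimentation, combining stochastic approximation with relative value iteration, which brings the average cost within $\varepsilon$ of the optimum along almost every path. The criterion in this line of work is pathwise and has no horizon. We ask how fast the average cost can be made to approach the optimum along almost every path, and whether a recursive scheme can achieve that speed.

For finitely many control laws, the optimal expected regret is logarithmic, with a known constant [8]. The pathwise regret of a finite-armed bandit can be made to grow arbitrarily slowly [4]. For a continuum of controls, almost sure logarithmic laws are known when the optimal control is itself sufficiently informative [9], [14]. When it is not, the expected regret is typically of order $\sqrt n$ [16], [19], [20], [22], and a sharp constant has recently been found for a scalar finite horizon problem [23]. For linear systems there are also almost sure upper bounds of order $\sqrt n$ up to logarithmic factors [6]. We know of no earlier determination of the optimal almost sure order in this regime, or of its constant.

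We find both under assumptions (A1) and (A2) below: $C^2$ dependence on the parameter, a fixed irreducible transition graph, and global and infinitesimal identifiability when all controls are available. No smoothness or convexity in the control is assumed. Let $C_n$ be the cost up to time $n$ minus $n$ times the optimal average cost, and $R_n$ the pathwise regret, i.e., the accumulated defect in the dynamic programming equation. For every strategy and almost every *flat* parameter $\theta$ with a unique optimal stationary strategy, almost surely

$$\limsup_{n\to\infty}\frac{R_n}{\sqrt{2n\log\log n}}\ge c(\theta),\qquad \limsup_{n\to\infty}\frac{C_n}{\sqrt{2n\log\log n}}\ge\sqrt{\sigma^2(\theta)+c^2(\theta)}.$$

For each inequality, a single strategy gives equality at almost all these parameters (Theorem 5.2). Uniqueness is not needed for the statement about $R_n$. Flatness is a second order condition which holds, for instance, for multinomial logit families and for the affine families singled out in [2]. A controller who knows $\theta$ obtains the constant $\sigma(\theta)$, so learning adds exactly $c^2(\theta)$ to the variance in the law of the iterated logarithm.

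The pathwise and expected criteria turn out to conflict. At almost every flat parameter with $c>0$, expected regret $O(\sqrt n)$ forces both upper limits to be infinite (Theorem 5.3).

Several ingredients come from earlier work. The martingale decomposition of the cost is from [17], and the relative value iteration and occupation measure argument are adapted from [2]. The program defining $c$ has the form of the least costly experiments of [1], [11]. Perturbations invisible to the optimal control underlie the lower bounds of [20], [22]. Iterated logarithm lower bounds in sequential testing go back to [7], and efficiency outside a null set of parameters to [15]. That least squares need not be optimal against disturbances of bounded energy is familiar from [10].

Section 2 defines the constant $c$ and the scheme. Section 3 describes the fluctuations of the estimates, Section 4 proves the upper bounds and Section 5 the lower bounds. Four classical theorems that we use are stated in an appendix.

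**2. Preliminaries.** Let $X_n$, $n\ge0$, be a chain on $S=\{1,\dots,d\}$ with a fixed initial state and controls $U_n$ in a compact metric space $D$. Put $\mathcal Z=S\times D$ and $Z_n=(X_n,U_n)$. The dynamics are

$$P^\theta(X_{n+1}=j\mid Z_0,\dots,Z_n)=p(Z_n,j,\theta),$$

where $\theta$ lies in a compact convex set $A\subset\mathbb R^m$ with nonempty interior. A *control strategy* (CS) prescribes the conditional law of $U_n$ given $Z_0,\dots,Z_{n-1},X_n$, the same for all $\theta$. The running cost is $k\in C(\mathcal Z)$.

We write $\nu(f)=\int f\,d\nu$. Derivatives are taken in $\theta$, and "almost every $\theta$" refers to Lebesgue measure. Sums involving $1/p$ or $\log p$ omit the terms with $p=0$. Throughout we assume:

(A1) $p$, $\nabla p$ and $\nabla^2p$ are jointly continuous in $(z,\theta)$, for $\theta$ in a neighbourhood of $A$. For each $i,j$, the function $p((i,\cdot),j,\cdot)$ is either identically zero or everywhere positive. The pairs $(i,j)$ of the second kind form a strongly connected graph.

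(A2) If $\theta\ne\theta'$ in $A$, then $p(z,j,\theta)\ne p(z,j,\theta')$ for some $z,j$. If $\theta\in A$ and $x\ne0$, then $x\cdot\nabla p(z,j,\theta)\ne0$ for some $z,j$.

The first half of (A2) is the weak identifiability condition of [2], imposed at every point. For affine families it implies the second half. Assumption (A1) asks for more than [2] does, but the Lyapunov conditions of [2] are not needed.

The dynamic programming equation

$$V(i,\theta)+\beta(\theta)=\min_u\Big(k(i,u)+\sum_jp((i,u),j,\theta)V(j,\theta)\Big),\qquad V(1,\theta)=0,\tag{2.1}$$

has a unique solution, and $\beta(\theta)$ is the optimal average cost (see [2, Section 4]). For $z=(i,u)$ define

$$\begin{aligned}\Delta(z,\theta)&=k(z)+\sum_jp(z,j,\theta)V(j,\theta)-V(i,\theta)-\beta(\theta)\ge0,\\ \xi(z,j,\theta)&=V(j,\theta)-\sum_{j'}p(z,j',\theta)V(j',\theta),\qquad v(z,\theta)=\sum_jp(z,j,\theta)\xi(z,j,\theta)^2.\end{aligned}\tag{2.2}$$

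We omit $\theta$ when it is fixed. The centred cost, the regret and the cost martingale are

$$C_n=\sum_{t<n}k(Z_t)-n\beta,\qquad R_n=\sum_{t<n}\Delta(Z_t),\qquad W_n=\sum_{t<n}\xi(Z_t,X_{t+1}).$$

They satisfy

$$C_n=R_n+W_n+V(X_0)-V(X_n).\tag{2.3}$$

Let $\ell_n=2\log\log n$ for $n\ge6$, and $\ell_n=1$ otherwise. Put $b_n=\sqrt{n\ell_n}$ and $\varepsilon_n=(\ell_n/n)^{1/4}$, so that $n\varepsilon_n^2=b_n$ and $\varepsilon_n^2b_n=\ell_n$.

Call an interior point of $A$ *regular* if $\beta$ and all $V(i,\cdot)$ have second order Taylor expansions there.

LEMMA 2.1. *The functions $\beta$ and $V(i,\cdot)$ are Lipschitz, and almost every $\theta$ is regular.*

Proof. For a stationary strategy $\gamma\in D^d$, let $\beta_\gamma$ be its average cost. Let $a_\gamma(i)$ and $t_\gamma(i)$ be the expected cost and time until state 1 is reached from $i$. These solve nonsingular linear systems, so their $C^2$ norms on $A$ are bounded uniformly in $\gamma$. By (2.1), $\beta=\min_\gamma\beta_\gamma$ and $V(i)=\min_\gamma(a_\gamma(i)-t_\gamma(i)\beta)$. For a constant $M\ge\sup t_\gamma(i)$ it follows that

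$$V(i)+M\beta=\min_{\gamma,\gamma'}\big(a_\gamma(i)+(M-t_\gamma(i))\beta_{\gamma'}\big).$$

A minimum of functions with uniformly bounded $C^2$ norms is Lipschitz, and becomes concave on subtracting a multiple of $|\theta|^2$. Apply Theorem A.1. ∎

At a regular point we thus have, uniformly in $z$ and with coefficients continuous in $z$,

$$\Delta(z,\theta+x)=\Delta(z)+x\cdot\nabla\Delta(z)+\tfrac12x^T\nabla^2\Delta(z)x+o(|x|^2).\tag{2.4}$$

Hence $0\le\Delta(z,\theta+x)\le\Delta(z)+x\cdot\nabla\Delta(z)+M^2|x|^2$ for small $x$ and a large $M=M(\theta)$. Taking $x=-\nabla\Delta(z)/(2M^2)$ gives the first of the following bounds. The second, valid for small $x$, then follows from Minkowski's inequality:

$$|\nabla\Delta(z)|\le2M\sqrt{\Delta(z)},\qquad \sqrt{R_n(\theta+x)}\le\sqrt{R_n(\theta)}+M\sqrt n\,|x|.\tag{2.5}$$

On the set $\mathcal Z(\theta)=\{z\mid\Delta(z,\theta)=0\}$ we have $\nabla\Delta=0$, and $\nabla^2\Delta$ is positive semidefinite.

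LEMMA 2.2. *Let $\theta$ be regular, $\delta_n\downarrow0$ and $\{x_n\}$ bounded. If $\Delta(z_n,\theta+\delta_nx_n)=o(\delta_n^2)$, then*

$$\Delta(z_n)=\tfrac12\delta_n^2\,x_n^T\nabla^2\Delta(z_n)x_n+o(\delta_n^2),\qquad\nabla\Delta(z_n)=-\delta_n\nabla^2\Delta(z_n)x_n+o(\delta_n).$$

Proof. The polynomials $\delta_n^{-2}\Delta(z_n)+\delta_n^{-1}x\cdot\nabla\Delta(z_n)+\frac12x^T\nabla^2\Delta(z_n)x$ have bounded Hessians. By (2.4) they are at least $-o(1)$ on bounded sets and are $o(1)$ at $x_n$. Their gradients at $x_n$ therefore tend to zero, since otherwise a short step downhill would give a negative value bounded away from zero. Expand them about $x_n$ to obtain their values and gradients at $0$. ∎

Let $\mathcal M(\theta)$ be the set of optimal occupation measures, i.e., of probability measures $\nu$ on $\mathcal Z$ with

$$\nu(\{j\}\times D)=\nu(p(\cdot,j,\theta))\quad(j\in S),\qquad\nu(\Delta)=0.\tag{2.6}$$

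It is nonempty and compact. A sequence satisfying (2.6) up to vanishing errors has all its limit points in $\mathcal M(\theta)$. For empirical measures of $\{Z_t\}$, the first equation holds in this sense by the law of large numbers for martingales, as in [2, Lemma 3.5].

Let $\sigma_-^2(\theta)$ and $\sigma_+^2(\theta)$ be the minimum and maximum of $\nu(v)$ over $\mathcal M(\theta)$. If the optimal stationary strategy is unique, then $\mathcal M(\theta)$ is a singleton, and both equal the asymptotic variance $\sigma^2(\theta)$ of the optimally controlled cost.

For regular $\theta$ and a finite positive measure $\eta$ on $\mathcal Z$, put

$$H(x)=\max_{\nu\in\mathcal M(\theta)}\nu(x^T\nabla^2\Delta\,x),\qquad I(z)=\sum_j\frac{\nabla p(z,j)\nabla p(z,j)^T}{p(z,j)},\qquad I(\eta)=\int I\,d\eta.$$

The constant $c(\theta)\ge0$ is defined by

$$c^2(\theta)=2\inf\{\eta(\Delta)\mid x^TI(\eta)x\ge H(x)\text{ for all }x\in\mathbb R^m\}.\tag{2.7}$$

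Thus $c^2/2$ is the least cost of an experiment whose information dominates the curvature of the loss. By (A2), some $I(\eta)$ is positive definite, so $c<\infty$. Adding a small multiple of such an $\eta$ makes the constraint strict for $x\ne0$. The infimum may therefore be restricted to a fixed countable weakly dense family of finitely supported measures. The quantities $H,\sigma_\pm,c$ are Borel in $\theta$.

Let $\mathcal N(\theta)$ be the common kernel of the matrices $I(z)$, $z\in\mathcal Z(\theta)$. Call $\theta$ *flat* if it is regular and for every $f\in\mathcal N(\theta)$ there is $g\in\mathbb R^m$ with

$$f\cdot\nabla p(z,j)=0,\qquad f^T\nabla^2p(z,j)f=g\cdot\nabla p(z,j),\qquad z\in\mathcal Z(\theta),\ j\in S.\tag{2.8}$$

The first equation only restates that $f\in\mathcal N(\theta)$. Together they say that the transition probabilities of the optimal controls change by $o(s^2)$ along the curve $\theta_s=\theta+sf-\frac12s^2g$.

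For affine and multinomial logit families, every regular point is flat, with $g=0$. For a general family, a regular point with a unique optimal stationary strategy is flat whenever the derivative in $\theta$ of that strategy's transition matrix has full rank. By this we mean that it is injective, or maps onto the matrices with zero row sums supported on the graph.

LEMMA 2.3. *If $\theta$ is regular and (2.8) holds, then $\nu(f^T\nabla^2\Delta f)=H(f)$ for every $\nu\in\mathcal M(\theta)$, and*

$$\beta(\theta)-\beta(\theta_s)=\tfrac12s^2H(f)+o(s^2).\tag{2.9}$$

Proof. By (2.4), $\nu(\Delta(\cdot,\theta_s))=\frac12s^2\nu(f^T\nabla^2\Delta f)+o(s^2)$. On the other hand, integrate (2.2) at $\theta_s$ against $\nu$, replacing $p(z,j,\theta_s)$ by $p(z,j,\theta)+o(s^2)$. The terms in $V$ cancel by (2.6), and $\nu(k)=\beta(\theta)$. The result is $\beta(\theta)-\beta(\theta_s)+o(s^2)$, whatever the choice of $\nu$. ∎

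LEMMA 2.4. *Let $\theta$ be flat and $c(\theta)>0$. There are at most $\dim\mathcal N(\theta)$ vectors $f_i\in\mathcal N(\theta)$ with $H(f_i)=1$, and weights $\alpha_i>0$, such that*

$$\sum_i\alpha_i\ge c^2/2,\qquad\sum_i\alpha_if_i^TI(z)f_i\le\Delta(z),\quad z\in\mathcal Z.\tag{2.10}$$

Proof. Let $\mathbb S$ be the unit sphere of $\mathbb R^m$. In $C(\mathbb S)\times\mathbb R$, the convex cone of pairs $(x\mapsto x^TI(\eta)x,\ \eta(\Delta))$ misses the open convex set $\{(\varphi,t)\mid\varphi>H,\ t<c^2/2\}$. So some nonzero functional $\mu(\varphi)-at$ is nonpositive on the cone and nonnegative on the open set. Necessarily $\mu\ge0$ and $a\ge0$. Since some $I(\eta)$ is positive definite, $a\ne0$, and we take $a=1$. Then

$$\mu(H)\ge c^2/2,\qquad\int x^TI(z)x\,\mu(dx)\le\Delta(z),\quad z\in\mathcal Z.$$

In particular $\mu$ is supported in $\mathcal N(\theta)$, where $H$ is a quadratic form by Lemma 2.3. Write $\int xx^T\mu(dx)$ as a sum of $\dim\mathcal N(\theta)$ terms $x_ix_i^T$ with $x_i\in\mathcal N(\theta)$. Discard those with $H(x_i)=0$, and put $\alpha_i=H(x_i)$, $f_i=x_i/\sqrt{\alpha_i}$. ∎

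We now describe the scheme. Call a finite set of pairs $z_l=(i_l,u_l)$ *identifying* if $\mathbf p(\theta)=(p(z_l,j,\theta))_{l,j}$ has an injective derivative and a Lipschitz inverse on $A$. Such sets exist. Indeed, consider the compact set of triples $(\theta,\theta',e)$ with $|e|=1$ and $\theta'-\theta=|\theta'-\theta|e$. By (A2), the continuous functions $\int_0^1e\cdot\nabla p(z,j,\theta+t(\theta'-\theta))\,dt$, indexed by $(z,j)$, have no common zero on it. Hence finitely many of them have none.

A scheme is specified by:

- an identifying set $\{z_l\}$;
- a Lipschitz left inverse $\Pi$ of $\mathbf p$, defined everywhere and with values in $A$;
- Lipschitz weights $w_l:A\to(0,\infty)$;
- an integer $K\ge2$.

Let $[\,\cdot\,]$ be the nearest point projection onto $A$. One obtains $\Pi$ by extending $\mathbf p^{-1}$ and projecting. For affine families the extension can be taken affine. Put $\eta_\theta=\sum_lw_l(\theta)\delta_{z_l}$ and

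$$G(\theta)q=I(\eta_\theta,\theta)^{-1}\sum_{l,j}w_l(\theta)\,q_{lj}\,\nabla\log p(z_l,j,\theta).$$

The controller stores counters $N_l$, initially zero, probability vectors $q_l,q'_l\in\mathbb R^d$ and a vector $h_n\in\mathbb R^d$. At time $n$ it forms a preliminary estimate and takes one scoring step:

$$\widetilde\theta(n)=\Pi(q),\qquad\theta(n)=\Big[\widetilde\theta(n)+G(\widetilde\theta(n))\frac{q+q'}2\Big].$$

Suppose that $i_l=X_n$ and $N_l<w_l(\widetilde\theta(n))b_n$ for some $l$. Then the step is a *probe*. For the least such $l$, the controller applies $u_l$, increases $N_l$ by one and updates

$$q_l\leftarrow q_l+\frac1{N_l}(e_{X_{n+1}}-q_l),\qquad q'_l\leftarrow q'_l+\frac K{N_l+K-1}(e_{X_{n+1}}-q'_l),$$

where $e_j$ is the $j$th unit vector. Otherwise the step is *greedy*, and $U_n$ is a measurably chosen minimizer for $i=X_n$ in the following iteration, which is carried out at every step:

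$$h_{n+1}(i)=h_n(i)+\frac12\Big(\min_u\Big(k(i,u)+\sum_jp((i,u),j,\theta(n))h_n(j)\Big)-h_n(i)-h_n(1)\Big).\tag{2.11}$$

This is the relative value iteration of [2] with a constant step.

**3. Fluctuations of parameter estimates.** Fix a scheme and the true parameter $\theta$. Write $w_l=w_l(\theta)$ and $I=I(\eta_\theta,\theta)$, and let $N_l(n)$ be the value of $N_l$ at time $n$. We may construct the process so that the states following the successive probes of $z_l$ are read from an i.i.d. sequence with law $p(z_l,\cdot)$, with independent sequences for different $l$. Let $\Sigma_l(N)$ be the sum of the first $N$ corresponding vectors $e_j-p(z_l,\cdot)$, interpolated linearly.

LEMMA 3.1. *Almost surely, $\widetilde\theta(n)\to\theta$ and $N_l(n)/b_n\to w_l$.*

Proof. Clearly $N_l(n)\le1+\max_{t\le n}w_l(\widetilde\theta(t))b_t=O(b_n)$. By (A1) and the Borel–Cantelli lemma, for large $n$ every state is visited in every subinterval of $[0,n]$ of length $\log^2n$. So for fixed $\delta\in(0,1)$ and large $n$, some visit to $i_l$ at a time $t\in[(1-\delta)n,n]$ is not a probe. At that time $N_l(t)\ge w_l(\widetilde\theta(t))b_t$. Thus $N_l(n)\to\infty$, and the strong law gives $\widetilde\theta(n)\to\theta$. The two bounds on $N_l$ now give the second claim. ∎

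On $L_2([0,1];\mathbb R^m)$, with norm $\|\cdot\|$, define

$$\mathcal T_K\varphi(s)=K\int_0^1u^{K-1}\varphi(su)\,du,\qquad\|\varphi\|_*^2=\int_0^1|\varphi(s)|^2\,2s\,ds.$$

Put $\kappa=(1+4/(K-1))^2$. The next inequality is the reason for using two averages.

LEMMA 3.2. $\|\frac12(\mathcal T_1\varphi+\mathcal T_K\varphi)\|_*^2\le\kappa\|\varphi\|^2$.

Proof. Minkowski's inequality gives $\|\mathcal T_K\|\le K/(K-\frac12)\le2$ for $K\ge1$. It therefore suffices to consider polynomials. Put $\chi=\mathcal T_K\varphi$ and $e=\mathcal T_1\chi$, so that $\chi=e+se'$. Integration by parts gives

$$\|\tfrac12(e+\chi)\|_*^2=|e(1)|^2+\tfrac12\int_0^1s^3|e'|^2ds\le|e(1)|^2+\int_0^1s^2|e'|^2ds=\|\chi\|^2.$$

On monomials one checks that $\mathcal T_1=\mathcal T_1\mathcal T_K+(\mathcal T_K-\mathcal T_1)/(K-1)$. Therefore

$$\|\tfrac12(\mathcal T_1\varphi+\mathcal T_K\varphi)\|_*\le\|\chi\|+\frac{2\sqrt2}{K-1}\|\varphi\|\le\sqrt\kappa\,\|\varphi\|.\qquad∎$$

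The ordinary average alone does not satisfy such a bound with constant close to 1. For $\varphi(s)=1-s$ one has $\|\mathcal T_1\varphi\|_*^2=\frac{11}8\|\varphi\|^2$.

Define $\Phi^n_l(s)=\Sigma_l(sw_lb_n)/(\varepsilon_nw_lb_n)$ for $0\le s\le2$. We have $\varepsilon_nb_n=\sqrt{b_n\ell_n}$ and $2\log\log b_n\sim\ell_n$. So by Theorem A.2, $\{\Phi^n\}$ is a.s. relatively compact in the uniform norm. Given the sample path, call a subsequence of the integers *admissible* if $\Phi^n$ converges along it. To its limit $\Phi$ attach

$$\varphi=G(\theta)\Phi'\in L_2,\qquad x=\tfrac12(\mathcal T_1\varphi+\mathcal T_K\varphi),\qquad\mathcal E=\int_0^1\varphi^TI\varphi\,ds.$$

Let $\Xi(n)$ be the sum of $\nabla\log p(Z_t,X_{t+1})$ over the probes $t<n$.

THEOREM 3.1. *Almost surely, $\theta(n)-\theta=O(\varepsilon_n)$ and $\theta(n+1)-\theta(n)=O(1/b_n)$. If $\theta$ is interior to $A$, then along every admissible subsequence*

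$$\frac{\theta(\lfloor s^2n\rfloor)-\theta}{\varepsilon_n}\to x(s),\qquad\frac{\Xi(\lfloor s^2n\rfloor)}{\varepsilon_nb_n}\to I\int_0^s\varphi.$$

*The first convergence is locally uniform on $(0,1]$, and the second is uniform on $[0,1]$. Moreover, $\int_0^1x^TIx\,2s\,ds\le\kappa\mathcal E$.*

Proof. After $N$ probes of $z_l$, the vector $q_l'$ gives the $i$th observation the weight

$$\omega_{N,i}=K\,\frac{i(i+1)\cdots(i+K-2)}{N(N+1)\cdots(N+K-1)}.$$

These weights increase in $i$, and $N\omega_{N,i}-K(i/N)^{K-1}\to0$ uniformly. We have $q_l-p(z_l,\cdot)=\Sigma_l(N)/N$ and, summing by parts,

$$q_l'-p(z_l,\cdot)=\omega_{N,N}\Sigma_l(N)-\sum_{i<N}(\omega_{N,i+1}-\omega_{N,i})\Sigma_l(i).$$

Hence both errors are $O(\varepsilon_n)$ at time $n$. By Lemma 3.1, $N_l(\lfloor s^2n\rfloor)/(w_lb_n)\to s$ uniformly on $[0,1]$. So along an admissible subsequence the two errors at time $\lfloor s^2n\rfloor$, divided by $\varepsilon_n$, converge to $\mathcal T_1\Phi_l'(s)$ and $\mathcal T_K\Phi_l'(s)$, locally uniformly on $(0,1]$.

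At every parameter, $G\mathbf p=0$ and $G\nabla\mathbf p$ is the identity. Thus the expression whose projection is $\theta(n)$ equals

$$\theta+G(\widetilde\theta(n))\big(\tfrac12(q+q')-\mathbf p(\theta)\big)+O(\varepsilon_n^2).$$

This proves the first bound and the first limit. The second bound holds because $\theta(n)$ is a Lipschitz function of $(q,q')$. The second limit follows from

$$\Xi(n)=\sum_{l,j}\Sigma_{lj}(N_l(n))\nabla\log p(z_l,j).$$

The last claim is Lemma 3.2 applied to $I^{1/2}\varphi$. ∎

**4. Upper bounds.** We keep the notation of Section 3.

LEMMA 4.1. *Almost surely, $\Delta(Z_n,\theta(n))=O(1/b_n)$ along the greedy steps.*

Proof. Let $y_n=h_n-V(\cdot,\theta(n))$. Compare the minima in (2.1) and (2.11). Up to an additive multiple of $(1,\dots,1)$,

$$y_{n+1}=\tfrac12(\mathrm{Id}+P_n)y_n+V(\cdot,\theta(n))-V(\cdot,\theta(n+1)),$$

where the $i$th row of $P_n$ is a convex combination of two vectors $p((i,u),\cdot,\theta(n))$. By (A1), all entries of any product of $d$ matrices $\frac12(\mathrm{Id}+P_n)$ exceed a fixed positive constant. Such products uniformly contract the seminorm $|y|^\sim=\max_iy(i)-\min_iy(i)$. By Lemma 2.1 and Theorem 3.1, $|y_n|^\sim=O(1/b_n)$. At a greedy step, $\Delta(Z_n,\theta(n))\le|y_n|^\sim$. ∎

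In particular $R_n/n\to0$, so every scheme attains the optimal average cost a.s. at every $\theta\in A$. It also follows that, for $0\le s<s'$, the empirical measures of $\{Z_t\mid sn\le t<s'n\}$ have all their limit points in $\mathcal M(\theta)$.

Let $R_n^g$ be the part of $R_n$ due to greedy steps. By Lemma 3.1,

$$R_n=R_n^g+(\eta_\theta(\Delta)+o(1))b_n.\tag{4.1}$$

LEMMA 4.2. *Let $\theta$ be regular. Almost surely, along every admissible subsequence,*

$$\limsup R_n^g/b_n\le\frac12\int_0^1H(x(s))\,2s\,ds.$$

Proof. Since $1/b_t=o(\varepsilon_t^2)$, Lemmas 2.2 and 4.1 give, at greedy steps,

$$\Delta(Z_t)=\tfrac12(\theta(t)-\theta)^T\nabla^2\Delta(Z_t)(\theta(t)-\theta)+o(\varepsilon_t^2).$$

Summing the right side over the probes as well changes the total by $o(b_n)$. The times $t\le\delta^2n$ contribute $O(\delta b_n)$. Divide $[\delta,1]$ into short intervals $[s,s']$. For $s^2n\le t<s'^2n$, Theorem 3.1 lets us replace $\theta(t)-\theta$ by $\varepsilon_nx(s)$, with an error that is an arbitrarily small multiple of $\varepsilon_n$. By the remark on empirical measures,

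$$\limsup\frac1n\sum_{s^2n\le t<s'^2n}x(s)^T\nabla^2\Delta(Z_t)x(s)\le(s'^2-s^2)H(x(s)).$$

Let the mesh tend to zero, and then let $\delta\to0$. ∎

LEMMA 4.3. *Let $\theta$ be regular. Almost surely, along every admissible subsequence and for every real $a$,*

$$\mathcal E+\limsup\,2aW_n/b_n\le1+a^2\sigma_+^2.$$

Proof. Fix a rational $a$ and an $\mathbb R^m$-valued step function $\psi$ on $[0,1]$ with rational values and jump points. For $N=\lfloor e^{r/\log r}\rfloor$ and $t<N$, consider the martingale differences

$$d_t=a\varepsilon_N^2\,\xi(Z_t,X_{t+1})+\varepsilon_N\,\psi(\sqrt{t/N})\cdot(\Xi(t+1)-\Xi(t)).$$

Let $v_t$ be the variance of $d_t$ given the past up to and including $Z_t$. Since $d_t=O(\varepsilon_N)$, there is a constant $M$ such that $\exp\sum_{t<n}(d_t-(\frac12+M\varepsilon_N)v_t)$ is a supermartingale. By the maximal inequality and the Borel–Cantelli lemma, a.s. for all large $r$,

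$$\sum_{t<n}\big(d_t-(\tfrac12+M\varepsilon_N)v_t\big)\le\log r+2\log\log r,\qquad n\le N.$$

Given $n$, use the least such $N\ge n$. Then $N/n\to1$, and the right side is $(\frac12+o(1))\ell_n$. Divide by $\ell_n$. The cross terms in $\sum v_t$ total $O(\varepsilon_n^3b_n)=o(\ell_n)$. Lemma 3.1, Theorem 3.1 and the bound $\limsup n^{-1}\sum_{t<n}v(Z_t)\le\sigma_+^2$ now give

$$\limsup\frac{aW_n}{b_n}+\int_0^1\psi^TI\varphi-\frac12\int_0^1\psi^TI\psi\le\frac{1+a^2\sigma_+^2}2.$$

Let $\psi\to\varphi$ in $L_2$. The cases $a=\pm1$ show that $W_n/b_n$ is bounded, so the inequality extends to all real $a$. ∎

From now on $L_n$ stands for either $R_n$ or $C_n$.

THEOREM 4.1. *Let $\theta$ be regular, and let $\mu>0$ satisfy $\kappa H(x)\le\mu\,x^TIx$ for all $x$. Then a.s.*

$$\limsup\frac{R_n}{b_n}\le\eta_\theta(\Delta)+\frac\mu2,\qquad\limsup\frac{C_n}{b_n}\le\eta_\theta(\Delta)+\frac\mu2+\frac{\sigma_+^2}{2\mu}.$$

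*Moreover,*

$$b_n^{-1}\max_{t\le n}\big(L_t-\eta_\theta(\Delta)b_t\big)\to0\quad\text{in probability}.\tag{4.2}$$

Proof. Every subsequence has an admissible subsequence. Along the latter, $\limsup R_n^g/b_n\le\mu\mathcal E/2$ by Theorem 3.1 and Lemma 4.2. Lemma 4.3, with $a=0$ and $a=1/\mu$, gives

$$\mathcal E\le1,\qquad\limsup\frac{W_n}{b_n}\le\frac{\mu(1-\mathcal E)}2+\frac{\sigma_+^2}{2\mu}.$$

The two bounds follow from (2.3) and (4.1).

By Kolmogorov's maximal inequality, $\Phi^n$ and $\max_{t\le n}|W_t|/b_n$ tend to zero in probability. Along any subsequence on which they do so a.s., Lemma 4.2 gives $R_n^g=o(b_n)$. Since $R_t^g$ is nondecreasing, (4.2) follows. ∎

In the rest of this section, $\Lambda=c$ if $L_n=R_n$, and $\Lambda=\sqrt{c^2+\sigma_+^2}$ if $L_n=C_n$.

THEOREM 4.2. *For every $\delta>0$ there are a scheme and a compact set $A_\delta$ of regular points, with $A\setminus A_\delta$ of measure at most $\delta$, such that for $\theta\in A_\delta$,*

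$$\limsup L_n/b_n\le\Lambda(\theta)+\delta\quad P^\theta\text{-a.s.},\qquad\eta_\theta(\Delta)\le\Lambda(\theta)/2+\delta.$$

Proof. Put $\mu=\Lambda(\theta)+\delta$. By (2.7) and scaling, for each regular $\theta$ our countable family contains an $\eta$ with

$$\eta(\Delta)<\frac{c^2}{2\mu}+\frac\delta4,\qquad H(x)<\mu\,x^TI(\eta)x\quad(x\ne0).$$

For large $K$ the second inequality also holds with $\kappa H$ in place of $H$. Hence one $K$ and finitely many measures $\eta$ serve on disjoint compact sets whose union $A_\delta$ misses measure at most $\delta$.

Let $\{z_l\}$ consist of their supports and an identifying set. Add to each $\eta$ a small positive mass at every $z_l$, increasing $\eta(\Delta)$ by less than $\delta/4$. Extend the resulting weights from $A_\delta$ to positive Lipschitz functions on $A$. Then $\eta_\theta(\Delta)\le c^2/(2\mu)+\delta/2$ on $A_\delta$, and Theorem 4.1 bounds the upper limit by $\Lambda^2/(2\mu)+\mu/2+\delta/2\le\Lambda+\delta$. ∎

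By (4.2), at a typical time such a scheme uses at most about half of its allowance. This leaves room for restarts.

THEOREM 4.3. *There is a CS, obtained by running a sequence of schemes on successive deterministic time intervals, such that $\limsup L_n/b_n\le\Lambda(\theta)$ $P^\theta$-a.s. for almost every $\theta$.*

Proof. Let $\delta_j=2^{-j}$ and $T_1=0$. On $[T_j,T_{j+1})$ run afresh the scheme of Theorem 4.2 for $\delta_j$. Let $L^j_t$ be the amount accumulated in the first $t$ steps of this run, continued indefinitely.

Draw $\theta$ uniformly from $A$. Given $T_1,\dots,T_{j-1}$, we can choose $T_j$ so large that the following hold with probability $1-O(\delta_j)$:

$$\begin{aligned}L_{T_j}&\le(\Lambda/2+3\delta_j)b_{T_j},\\ L^j_t&\le(\Lambda/2+\delta_j)b_t+\delta_jb_{T_j}&&\text{for }t\le T_j/\delta_j^2,\\ L^j_t&\le(\Lambda+2\delta_j)b_t&&\text{for }t\ge T_j.\end{aligned}$$

The first two come from (4.2) for runs $j-1$ and $j$, and the third from Theorem 4.2, applied to each of the finitely many initial states. By the Borel–Cantelli lemma, a.s. they hold for all large $j$.

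Let $n=T_j+t<T_{j+1}$. If $t\le T_j/\delta_j^2$, the first two inequalities give $L_n\le(\Lambda+5\delta_j)b_n$. Otherwise $b_{T_j}\le\delta_jb_n$, and the first and third give $L_n\le(\Lambda+O(\delta_j))b_n$. Conclude by Fubini's theorem. ∎

**5. Lower bounds and optimality.** Fix an arbitrary CS. We shall draw the parameter at random and reveal it gradually to an observer, though not to the controller. Given the observer's knowledge, a large loss at time $r!$ will usually have conditional probability at least $1/r$, and so will occur infinitely often.

Fix $c_0,\sigma_0\ge0$, with $\sigma_0=0$ if $L_n=R_n$. Let $E$ be a Borel set of regular points at which $\sigma_-\ge\sigma_0$. If $c_0>0$, suppose also that Borel functions $f_i,g_i$ and $\alpha_i\ge0$, $i\le m$, are given on $E$. We require them to satisfy (2.8), $H(f_i)=1$, and (2.10) with $c_0$ in place of $c$. These are Borel conditions. By Lemma 2.4 and Theorem A.4, $E$ can be chosen to contain almost every flat point with $c\ge c_0$ and $\sigma_-\ge\sigma_0$.

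Fix also numbers $\rho,\Lambda>0$ and a finite set $\mathcal A\subset[0,\infty)$ containing $0$. If $c_0=0$, take $\mathcal A=\{0\}$.

Let $\vartheta$ be uniform on $A$, and let the chain evolve under $P^\vartheta$. Put $n_r=r!$ and

$$Y_r=\vartheta+n_r^{-1/4}\zeta_r,\qquad Y'_r=\beta(\vartheta)+n_r^{-1/2}\zeta'_r.$$

Here $\zeta_r\in\mathbb R^m$ and $\zeta_r'\in\mathbb R$ have densities proportional to $e^{-|\cdot|}$. They are independent of one another, of $\vartheta$ and of the chain. Denote the joint law by $P$. Let $\mathcal G_r$ be generated by the $Y_i,Y_i'$ with $i\le r$ and the history up to $X_{n_{r-1}}$.

When $r$ is understood, write $n=n_r$ and $\varepsilon=\varepsilon_n$. According as $L_n=R_n$ or $L_n=C_n$, put

$$\widehat L_r=R_n([Y_{r+1}])\qquad\text{or}\qquad\widehat L_r=\sum_{t<n}k(Z_t)-nY'_{r+1}.$$

The event $B_r=\{\widehat L_r>\Lambda b_n\}$ belongs to $\mathcal G_{r+1}$.

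For large $r$, define another law $Q_r$ by changing the transition probabilities at times $t<n$ to

$$p_t^*(j)=p(Z_t,j,\vartheta)\big(1+\rho\varepsilon^2\iota_t\,\xi(Z_t,j,\vartheta)\big).$$

Here $\iota_t=1$ if $t\ge n_{r-1}$ and $\sum_{t'\le t}v(Z_{t'},\vartheta)\le\sigma_0^2n$, and $\iota_t=0$ otherwise. Then $Q_r=P$ on $\mathcal G_r$. If $\sigma_0=0$, the two laws coincide.

Let $\omega$ comprise the history up to $X_n$, the $Y_i,Y_i'$ with $i\le r$, and $\zeta_{r+1},\zeta'_{r+1}$. The pair $(\vartheta,\omega)$ determines $\widehat L_r$. Under $P$ and $Q_r$ it has densities $\mathsf p$ and $\mathsf q$ with respect to the product of Lebesgue measure and a $\sigma$-finite measure in $\omega$. The CS contributes the same factor to both.

For $Y_r=y\in E$, the *shifts of amplitude* $a\in\mathcal A$ are the vectors

$$s=\pm a\varepsilon f_i(y)-\tfrac12a^2\varepsilon^2g_i(y),\qquad i\le m,$$

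with $s=0$ when $a=0$. Let $\Gamma_r$ be the event that $Y_r\in E$ and some shift satisfies

$$(\vartheta+s,\omega)\in B_r,\qquad\mathsf q(\vartheta,\omega)\le\frac r{\log r}\,\mathsf p(\vartheta+s,\omega).$$

LEMMA 5.1. *If $Q_r(\{Y_r\in E\}\setminus\Gamma_r)\to0$, then $\limsup L_n/b_n\ge\Lambda$ $P^\theta$-a.s. for almost every $\theta\in E$.*

Proof. The shifts and the events $F\in\mathcal G_r$ depend only on $\omega$. Integrating first in $\vartheta$, and using translation invariance for each shift, we get

$$Q_r(F\cap\Gamma_r)\le2m|\mathcal A|\frac r{\log r}P(F\cap B_r).$$

Since $Q_r=P$ on $\mathcal G_r$, for large $r$ we have $P(B_r\mid\mathcal G_r)\ge1/r$ wherever $Q_r(\Gamma_r\mid\mathcal G_r)\ge\frac12$. Let $\chi_r$ be the indicator of the latter event. By hypothesis, $P(Y_r\in E,\chi_r=0)\to0$.

By continuity of translation in $L_1$, the events $\{Y_r\in E\}$ and $\{\vartheta\in E\}$ differ by a set of vanishing probability. Hence $(\log N)^{-1}\sum_{r\le N}\chi_r/r\to1$ in probability on $\{\vartheta\in E\}$. So $\sum_rP(B_r\mid\mathcal G_r)=\infty$ a.s. on that event, and by Theorem A.3 infinitely many $B_r$ occur.

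Almost surely $|\zeta_r|+|\zeta'_r|=O(\log r)$. Thus $Y_{r+1}-\vartheta=o(\varepsilon)$ and $Y'_{r+1}-\beta(\vartheta)=o(\varepsilon^2)$. Using (2.5) in the case of the regret, we obtain $\limsup L_n(\vartheta)/b_n\ge\Lambda$ a.s. on $\{\vartheta\in E\}$. Apply Fubini's theorem. ∎

For the next lemma fix $y\in E$ and $\zeta\in\mathbb R^m$, and condition $Q_r$ on $Y_r=y$, $\zeta_r=\zeta$. Then $\vartheta=y+o(\varepsilon)$ is deterministic, and $\vartheta+s\in A$ for all shifts when $r$ is large. Put $\lambda=R_n(y)/b_n$. Random error terms are understood in conditional probability as $r\to\infty$.

LEMMA 5.2. *Let $M>0$ and $a\in\mathcal A$. On $\{\lambda\le M\}$ there is a shift $s$ of amplitude $a$ such that*

$$\frac{\log(\mathsf q(\vartheta,\omega)/\mathsf p(\vartheta+s,\omega))}{\log r}\le\rho^2\sigma_0^2+\frac{2a^2\lambda}{c_0^2}+o(1),\tag{5.1}$$

$$\widehat L_r(\vartheta+s,\omega)/b_n\ge\lambda+\tfrac12a^2+\rho\sigma_0^2-o(1).\tag{5.2}$$

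*The term containing $c_0$ is read as zero if $a=0$. On $\{\lambda>M\}$, the zero shift satisfies (5.1) with $a=0$, and $\widehat L_r/b_n\ge M-o(1)$.*

Proof. All derivatives and information matrices are taken at $y$. Let $\nu_n$ be the empirical measure of $Z_0,\dots,Z_{n-1}$. The transition probabilities are uniformly $p(\cdot,\cdot,y)+o(1)$. So on $\{\lambda\le M\}$, $\nu_n$ satisfies (2.6) up to $o(1)$, and hence approaches $\mathcal M(y)$.

If $a>0$, then by (2.10) we can choose $(f,g)$ among the $(f_i,g_i)$ with

$$\sum_{t<n}f^TI(Z_t)f\le2\lambda b_n/c_0^2.\tag{5.3}$$

The sign in $s$ will be chosen below.

*The likelihood ratio.* Give arrays $u=(u_{tj})$, $t<n$, the Hilbert norm $\|u\|^2=\sum_{t,j}u_{tj}^2/p(Z_t,j,y)$. By Taylor's formula,

$$u_{tj}:=p_t^*(j)-p(Z_t,j,\vartheta+s)=u^1_{tj}\mp u^2_{tj}-u^3_{tj},$$

where

$$\begin{aligned}u^1_{tj}&=p_t^*(j)-p(Z_t,j,\vartheta),\qquad u^2_{tj}=a\varepsilon f\cdot\nabla p(Z_t,j),\\ u^3_{tj}&=\tfrac12a^2\varepsilon^2\big(f^T\nabla^2p(Z_t,j)f-g\cdot\nabla p(Z_t,j)\big)+o(\varepsilon^2).\end{aligned}$$

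The definition of $\iota_t$ gives $\|u^1\|^2\le(\rho^2\sigma_0^2+o(1))\ell_n$. By (5.3), $\|u^2\|^2\le2a^2\lambda\ell_n/c_0^2$. The bracket in $u^3$ is continuous and vanishes on $\mathcal Z(y)$, so $\|u^3\|^2=o(\ell_n)$ on $\{\lambda\le M\}$. For the zero shift, $u=u^1$ whatever $\lambda$ is.

If $L_n=C_n$, choose the sign that makes the cross term of $u^1$ and $u^2$ nonpositive. If $L_n=R_n$, then $u^1=0$ and either sign will do. In both cases $\|u\|^2/\ell_n$ is at most the right side of (5.1).

Now consider any one of the finitely many shifts. Under $Q_r$, the sum

$$\sum_{t<n}\log\frac{p_t^*(X_{t+1})}{p(Z_t,X_{t+1},\vartheta+s)}$$

has compensator $(\frac12+o(1))\|u\|^2$. Its martingale part has predictable variation at most $2\|u\|^2$ for large $r$. By stopping and Chebyshev's inequality, this part is $o(\ell_n)$ on any event where $\|u\|^2$ is at most a fixed multiple of $\ell_n$.

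The expansion of $\beta$ at $y$, together with (2.9), gives

$$\beta(\vartheta)-\beta(\vartheta+s)=\beta(y)-\beta(y+s)+o(\varepsilon^2)=(\tfrac12a^2+o(1))\varepsilon^2.\tag{5.4}$$

So the variables $Y_i,Y'_i$ contribute to the log-likelihood ratio at most

$$|s|\sum_{i\le r}n_i^{1/4}+O(\varepsilon^2)\sum_{i\le r}n_i^{1/2}=O(\sqrt{\ell_n}).$$

Since $\ell_n\sim2\log r$, (5.1) follows.

*The loss.* By (2.4) and (2.5), uniformly for bounded $x$,

$$R_n(y+\varepsilon x)/b_n=\lambda+\Theta\cdot x+\tfrac12\nu_n(x^T\nabla^2\Delta\,x)+o(1),\tag{5.5}$$

where $\Theta=\varepsilon b_n^{-1}\sum_{t<n}\nabla\Delta(Z_t)=O(\sqrt\lambda)$.

Let $L_n=R_n$. After the shift, $Y_{r+1}=y+\varepsilon(\pm af+o(1))$. Choose the sign with $\pm\Theta\cdot f\ge0$. By Lemma 2.3, $\nu_n(f^T\nabla^2\Delta f)=1+o(1)$ on $\{\lambda\le M\}$. This gives (5.2).

Let $L_n=C_n$. By (2.3) and (5.4),

$$\widehat L_r(\vartheta+s,\omega)=R_n(\vartheta)+W_n(\vartheta)+(\tfrac12a^2+o(1))b_n.$$

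By (5.5), $R_n(\vartheta)/b_n=\lambda+o(1)(1+\sqrt\lambda)$. Under $Q_r$,

$$W_n(\vartheta)=\rho\varepsilon^2\sum_{t<n}\iota_tv(Z_t,\vartheta)+O(\sqrt n).$$

On $\{\lambda\le M\}$ the last sum is $(\sigma_0^2+o(1))n$, because $\sigma_-(y)\ge\sigma_0$ and $n_{r-1}=o(n)$. This again gives (5.2).

That sum is always nonnegative. So in both cases the zero shift gives $\widehat L_r/b_n\ge\lambda-o(1)(1+\sqrt\lambda)$, which proves the final assertion. ∎

THEOREM 5.1. *For every CS and almost every flat $\theta$, $P^\theta$-a.s.,*

$$\limsup R_n/b_n\ge c(\theta),\qquad\limsup C_n/b_n\ge\sqrt{c^2(\theta)+\sigma_-^2(\theta)}.$$

Proof. Suppose $\Lambda_0=\sqrt{c_0^2+\sigma_0^2}>0$. Take $\rho<1/\Lambda_0$, a small $\delta>0$, and

$$M=\rho\Lambda_0^2,\qquad\Lambda=M-2\delta,\qquad\mathcal A=\{\sqrt{2i\delta}\mid i=0,1,\dots,\lfloor\rho c_0^2/\delta\rfloor\}.$$

On $\{\lambda\le M\}$ use the largest $a\in\mathcal A$ with $a^2/2\le(\rho c_0^2-\lambda)^+$. Then

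$$\lambda+\tfrac12a^2\ge\rho c_0^2-\delta,\qquad 2a^2\lambda\le4\lambda(\rho c_0^2-\lambda)^+\le\rho^2c_0^4.$$

On $\{\lambda>M\}$ use $a=0$. In either case, up to $o(1)$, Lemma 5.2 bounds the left side of (5.1) by $\rho^2\Lambda_0^2<1$ and gives a normalized loss of at least $M-\delta>\Lambda$. So the conditional probability of $\Gamma_r$ tends to 1.

The joint density of $(Y_r,\zeta_r)$ is at most a constant times the density of $\zeta_r$. Dominated convergence therefore verifies the hypothesis of Lemma 5.1. Let $\delta\downarrow0$ and $\rho\uparrow1/\Lambda_0$ along sequences, and let $c_0,\sigma_0$ run through their permitted rational values.

If the asserted bound is zero, it follows from (2.3), since $R_n\ge0$ and $W_n/b_n\to0$ in probability. ∎

Theorems 4.3 and 5.1 together give the main result.

THEOREM 5.2. *Assume (A1) and (A2).*

(i) *Every CS satisfies*

$$\limsup_{n\to\infty}\frac{R_n}{\sqrt{2n\log\log n}}\ge c(\theta)\quad P^\theta\text{-a.s.}$$

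*for almost every flat $\theta$. Some CS gives equality for almost every flat $\theta$.*

(ii) *Every CS satisfies*

$$\limsup_{n\to\infty}\frac{\sum_{t<n}k(X_t,U_t)-n\beta(\theta)}{\sqrt{2n\log\log n}}\ge\sqrt{\sigma^2(\theta)+c^2(\theta)}\quad P^\theta\text{-a.s.}$$

*for almost every flat $\theta$ with $\sigma_-(\theta)=\sigma_+(\theta)=:\sigma(\theta)$. Some CS gives equality for almost every such $\theta$.*

The strategies constructed for (i) and (ii) use different weights. The exceptional null set cannot be removed, since the optimal stationary strategy for a given $\theta$ has $R_n(\theta)=0$.

THEOREM 5.3. *Fix a CS. For almost every flat $\theta$ such that $c(\theta)>0$ and $E_\theta R_n=o(b_n)$,*

$$\limsup R_n/b_n=\limsup C_n/b_n=\infty\quad P^\theta\text{-a.s.}$$

Proof. Take $c_0>0$ and $\sigma_0=0$, so that $Q_r=P$. Intersect $E$ with the Borel set where $E_\theta R_n=o(b_n)$. Take $\mathcal A=\{0,a\}$ and $\Lambda=a^2/4$, with $a>0$ arbitrary. By (2.5) at $\vartheta$, $R_n([Y_r])/b_n\to0$ in probability on $\{\vartheta\in E\}$, and hence on $\{Y_r\in E\}$.

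On $\{\lambda\le c_0^2/(4a^2)\}$, the right side of (5.1) is at most $\frac12+o(1)$ and that of (5.2) is at least $2\Lambda-o(1)$. As in the preceding proof, Lemma 5.1 applies. Let $a\to\infty$ and $c_0\downarrow0$ along sequences. ∎

Finally, the price of learning is controlled by the noise in the cost, however weakly the parameter is identified.

THEOREM 5.4. *At every flat point, $c^2\le\sigma_+^2\dim\mathcal N(\theta)$.*

Proof. Suppose $c>0$, and let $f,\alpha$ be one of the pairs of Lemma 2.4. Let $\nu_s$ be the occupation measure, under $\theta$, of a stationary strategy optimal for $\theta+sf$. As $s\downarrow0$, its limit points lie in $\mathcal M(\theta)$. By Lemmas 2.2 and 2.3,

$$\nu_s(\Delta)=\tfrac12s^2+o(s^2),\qquad\nu_s(f\cdot\nabla\Delta)=-s+o(s).$$

By (2.9), $f\cdot\nabla\beta=0$. Differentiating (2.2) and using the stationarity of $\nu_s$, we get

$$\nu_s(f\cdot\nabla\Delta)=\nu_s\Big(\sum_j\xi(\cdot,j)\,f\cdot\nabla p(\cdot,j)\Big).$$

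The Cauchy–Schwarz inequality and (2.10) now give

$$s^2(1+o(1))\le\nu_s(v)\,f^TI(\nu_s)f\le(\sigma_+^2+o(1))\frac{s^2}{2\alpha}.$$

So $2\alpha\le\sigma_+^2$. Sum over the pairs. ∎

This bound is sharp. Let $S=\{1,2\}$, let $D$ be the unit sphere of $\mathbb R^m$, and let $A=\{|\theta|\le\frac14\}$. Put $p((i,u),1,\theta)=\frac12+\theta\cdot u$, with cost 0 in state 1 and cost 1 in state 2. For an interior $\theta\ne0$, let $P_\perp$ be the projection onto $\mathcal N(\theta)=\theta^\perp$. Then

$$\Delta=|\theta|-\theta\cdot u,\qquad H(x)=|P_\perp x|^2/|\theta|,\qquad\sigma^2=\tfrac14-|\theta|^2,$$

$$\operatorname{tr}(P_\perp I(z))=\frac{|P_\perp u|^2}{\frac14-(\theta\cdot u)^2}\le\frac{2\Delta(z)}{|\theta|\sigma^2}.$$

Taking traces over $\theta^\perp$ in (2.7) gives $c^2\ge(m-1)\sigma^2$, so equality holds. For almost every $\theta$, the optimal constant for the cost is therefore $\sigma\sqrt m$, against $\sigma$ when the parameter is known.

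We close with what has not been settled. The upper bounds hold at almost every parameter, but we have not determined the optimal constants at points that are not flat, nor the constant for the cost when $\sigma_-<\sigma_+$. Also, constant weights already give $R_n=O(b_n)$ a.s. at every regular point, by Theorem 4.1. The sharp constant, however, uses weights and restart times prepared off line, and we give no bound on the work needed to find them.

**Appendix.** The following are, respectively, Alexandrov's theorem [5], the compactness half of Strassen's theorem [21], Lévy's form of the Borel–Cantelli lemma [18], and the Jankov–von Neumann selection theorem [12].

THEOREM A.1. *A concave function on an open convex subset of $\mathbb R^m$ has a second order Taylor expansion, with remainder $o(|x|^2)$, at almost every point.*

THEOREM A.2. *Let $\Sigma(\cdot)$ be the linearly interpolated partial sums of bounded, centred, i.i.d. real random variables. Almost surely, every sequence $T\to\infty$ has a subsequence along which $s\mapsto\Sigma(sT)/\sqrt{2T\log\log T}$ converges uniformly on $[0,2]$. Every such limit vanishes at $0$ and is absolutely continuous, with a square integrable derivative.*

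THEOREM A.3. *If $\{\mathcal G_r\}$ is a filtration and $B_r\in\mathcal G_{r+1}$, then infinitely many $B_r$ occur a.s. on the event $\{\sum_rP(B_r\mid\mathcal G_r)=\infty\}$.*

THEOREM A.4. *The projection onto $\mathbb R^m$ of a Borel set $B\subset\mathbb R^m\times\mathbb R^N$ is Lebesgue measurable. On it there is a Lebesgue measurable function whose graph lies in $B$.*
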